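\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ki}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}

\title{Nonlinear Moving Horizon Estimation without Contraction over the Horizon:\\ Global Stability and Sharp Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a dwell-time condition under which moving horizon estimation (MHE) is robustly globally asymptotically stable (RGAS) on arbitrary, possibly unbounded, metric spaces. It contains the known requirement that the error contracts within one horizon. The estimator keeps a fixed horizon and the filtering prior and needs no further memory; only its cost function is new. The gain in generality concerns extendable systems, for which a fit of the data on one window can be continued over the next. For these systems no decay rate is needed at small errors. If all gains are linear and the system is extendable for every horizon $K\ge K_0$, then horizon $K_0$ gives RGAS whenever the decay time of errors of size $r$ is $o(\log r)$ as $r\to\infty$. Under exponential detectability it gives global exponential stability, however slow the rate. For detectable analytic differential equations on compact semianalytic invariant sets in $\R^{n_x}$, with additive output noise and generic periodic sampling patterns, horizon $2n_x+2$ suffices. Finally, we prove two lower bounds for all estimators that use one window and the filtering prior. Our logarithmic bound on the decay time at infinity has the best possible constant, and the logarithmic noise gain that we obtain under polynomial decay has the best possible order.
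\end{abstract}

\noindent\textbf{Keywords:} Moving horizon estimation, Robust stability, Nonlinear systems, Detectability, Dwell time

\section{Introduction}\label{sec:intro}

Optimization-based estimators reconstruct the state of a nonlinear system by explaining the measured data with disturbances that are as small as possible. Full information estimation (FIE) does so for the whole record. Moving horizon estimation (MHE) uses the last $K$ samples and represents the rest by an earlier estimate, the filtering prior. The usual detectability notion for both is incremental input/output-to-state stability (i-IOSS), see \cite{ART,SW}.

Kn\"ufer and M\"uller \cite{KM} proved that FIE with a suitable cost is robustly globally asymptotically stable (RGAS) for every i-IOSS system. Their result for MHE, \cite[Theorem~14]{KM}, needs in addition that the FIE bound is a global contraction after $K$ steps. With their bound, this forces indistinguishable solutions to halve their distance within every horizon. They leave open how to relax this exponential behavior. Hu \cite{Hu} showed that stability of FIE passes to MHE in a practical sense, and asymptotically under a Lipschitz condition that again gives a linear contraction. The Lyapunov analysis of Schiller et al.\ \cite{SMKZM} shortens the required horizon considerably. It assumes exponential i-IOSS with a rate $\eta$, and its horizon grows without bound as $\eta\to1$. The event-triggered scheme in \cite{KLM} rests on a condition of the same kind. Arbitrarily short horizons are possible in \cite{SM}, but there a stable auxiliary observer must already be available.

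In this work the contraction is allowed to take many horizons. Moving the initial state of a window away from the prior can double the error, so we design a cost under which a substantial move is followed by a long period of negligible ones. This is possible if a good fit on one window can be continued over the next, a property that we call extendability. The contributions are the following.
\begin{itemize}
\item Theorem~\ref{thm:main} proves RGAS under a dwell-time condition that contains the contraction condition of \cite{KM}. It assumes no compactness or continuity, and the estimator stores nothing beyond what standard MHE stores. For extendable systems, the condition only concerns large errors (Corollary~\ref{cor:origin}).
\item For extendable systems with linear gains, Theorem~\ref{thm:linear} separates the horizon from the detectability rate. It admits decay times that grow logarithmically with the size of the error and gives explicit rates.
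\item Section~\ref{sec:classes} verifies extendability for globally Lipschitz systems with a Lipschitz input-output equation, and for analytic systems on compact sets with suitable inputs. For generically sampled differential equations, the horizon depends only on the state dimension.
\item Section~\ref{sec:limits} shows that the logarithmic threshold and the logarithmic noise gain in Theorem~\ref{thm:linear} cannot be improved by any estimator of this form. The example for the threshold is detectable and extendable, so some condition on large errors is unavoidable.
\end{itemize}
Keeping a hypothesis until the data speak clearly against it is the principle of hysteresis switching \cite{MMG}, and open-loop prediction between events is used for MHE in \cite{KLM}. Our one-window estimate is that of \cite[Proposition~7]{KM}. The finiteness and genericity arguments for analytic systems follow ideas from \cite{Aeyels,Sontag79,Sontag02,Sussmann}. To our knowledge, the cost function, the stability theorems and the lower bounds are new.

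Section~\ref{sec:setup} introduces the setting and the cost. Section~\ref{sec:mhe} contains the stability results, Section~\ref{sec:classes} the system classes, and Section~\ref{sec:limits} the lower bounds. Section~\ref{sec:concl} concludes.

\section{Preliminaries and Setup}\label{sec:setup}

Let $\X$, $\W$, $\V$ be metric spaces with metrics $|\cdot,\cdot|$, and let $\U$, $\Y$ be sets. Both $\W$ and $\V$ contain a nominal element $0$, and we write $|w|:=|w,0|$. We study
\begin{equation}\label{eq:sys}
x(t+1)=f(x(t),u(t),w(t)),\qquad y(t)=h(x(t),u(t),w(t),v(t)),
\end{equation}
for arbitrary maps $f$ into $\X$ and $h$ into $\Y$. The setting of \cite{KM} is the case in which $h$ does not depend on $w$. The known input belongs to a set $\mathcal U$ of sequences that is invariant under the left shift. Unless stated otherwise, $\mathcal U$ contains all sequences.

A solution $\sigma$ on $[t_1,t_2]$ consists of states at the times $t_1,\dots,t_2$ and of inputs, disturbances and outputs at the times $t_1,\dots,t_2-1$. Its \emph{size} $\|\sigma\|$ is the largest of its values $|w(t)|$ and $|v(t)|$. Two solutions \emph{match} if they have the same inputs and outputs on their common interval. The classes $\mathcal K$, $\Ki$ and $\KL$ have their usual meaning, with time in $\N\ni0$. A power of a function denotes repeated composition.

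\begin{defn}[Detectability]\label{def:det}
System \eqref{eq:sys} is \emph{detectable} if there are $\beta\in\KL$ and $\gamma\in\Ki$ such that the states $x,\chi$ of any two matching solutions on $[0,t]$ of size at most $s$ satisfy
\begin{equation}\label{eq:det}
|x(t),\chi(t)|\le\max\{\beta(|x(0),\chi(0)|,t),\ \gamma(s)\}.
\end{equation}
We write $\beta_0:=\beta(\cdot,0)$ and assume without loss of generality that $\beta_0(r)\ge r$.
\end{defn}

\begin{rem}\label{rem:ioss}
Time-discounted i-IOSS implies detectability. If $\alpha$ and $\beta_{\rm I}$ denote the state bounds in \cite[Definition~4]{KM}, one can take $\beta=\alpha^{-1}\circ\beta_{\rm I}$ in the max-based and $\beta=\alpha^{-1}\circ(2\beta_{\rm I})$ in the sum-based formulation. In both cases the contraction condition of \cite[Theorem~14]{KM}, for the bound of \cite[Proposition~7]{KM}, implies
\begin{equation}\label{eq:KM}
\beta(2r,K)<r\qquad\text{for all } r>0.
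\end{equation}
\end{rem}

The second property is a nonlinear counterpart of the Cayley--Hamilton theorem. It involves no decay.

\begin{defn}[Extendability]\label{def:ext}
System \eqref{eq:sys} is \emph{$K$-extendable} if there is $\pi\in\Ki$ with $\pi(s)\ge s$ and the following property. Let $\sigma$ on $[0,2K]$ and $\sigma'$ on $[0,K]$ be matching solutions of size at most $s$. Then $\sigma'$ can be continued to a solution on $[0,2K]$ that matches $\sigma$ and has size at most $\pi(s)$.
\end{defn}

Since $\mathcal U$ is shift invariant, both definitions apply on shifted intervals as well. The cost below charges disturbances at a lower rate if the solution starts exactly at the prior.

\begin{defn}[Cost Function]\label{def:cost}
Let $\mu,\rho\in\Ki$ with $\mu\le\rho$, and let $\bar x\in\X$ be a prior. The \emph{jump} $j$ of a solution $\sigma$ is the distance between its initial state and $\bar x$. Its cost is
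\begin{equation}\label{eq:cost}
J(\sigma):=\begin{cases}\mu(\|\sigma\|)&\text{if } j=0,\\ \max\{j,\ \rho(\|\sigma\|)\}&\text{if } j>0.\end{cases}
\end{equation}
\end{defn}

\section{Moving Horizon Estimation}\label{sec:mhe}

The window, the prior, the constraints and the notion of suboptimality are those of \cite{KM}.

\begin{defn}[MHE]\label{def:mhe}
Let $K\ge1$, $A\ge1$ and $\hat x(0)\in\X$ be given. At time $t\ge1$, put $t':=\max\{t-K,0\}$ and $\bar x:=\hat x(t')$. Among the solutions on $[t',t]$ that reproduce the measured inputs and outputs, select one whose cost is at most $A$ times the infimum. Its final state is $\hat x(t)$.
\end{defn}

Each step amounts to two ordinary problems, one with fixed and one with penalized initial state. As in \cite{KM}, we presuppose that a selection exists, and all results hold for every selection. For continuous systems on closed subsets of Euclidean spaces minimizers exist, because $J$ is lower semicontinuous with compact sublevel sets.

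\begin{defn}[RGAS]\label{def:rgas}
Let $e(t):=|x(t),\hat x(t)|$ and $d(t):=\max\{|w(t)|,|v(t)|\}$. A causal estimator is \emph{RGAS} if there are $b,c\in\KL$ such that
\begin{equation}\label{eq:rgas}
e(t)\le\max\Big\{b(e(0),t),\ \max_{1\le\tau\le t}c(d(t-\tau),\tau)\Big\}
\end{equation}
for all solutions, all $\hat x(0)$ and all $t$. It is \emph{robustly globally exponentially stable} (RGES) if $b$ and $c$ can be taken linear in the first argument and exponentially decreasing in the second.
\end{defn}

Given $\kappa\in\Ki$ with $\kappa(r)<r$ for $r>0$, we define
\begin{equation}\label{eq:mu}
E:=(1+A)\beta_0,\qquad \mu:=A\,\beta_0\circ\kappa^{-1}\circ\gamma,\qquad \Pi(s):=\mu^{-1}\big(A\mu(\pi(s))\big).
\end{equation}
Note that $\mu\ge\gamma$ and $\Pi\ge\pi$.

\begin{ass}[Dwell-Time Condition]\label{ass:dwell}
The system is detectable, and there are $\kappa,q\in\Ki$, with $\kappa(r)<r$ for $r>0$, such that each $r>0$ satisfies one of the following alternatives.
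\begin{enumerate}
\item[(a)] $\beta((1+A)r,K)\le\kappa(r)$.
\item[(b)] The system is $K$-extendable, and there is an integer $N=N(r)\ge1$ with
\begin{equation}\label{eq:dwell}
\beta(E(r),NK)+N\,\beta_0\big(\mu(\Pi^N(q(r)))\big)\le\kappa(r).
\end{equation}
\end{enumerate}
\end{ass}

If $A=1$ and \eqref{eq:KM} holds, then (a) holds for all $r$ with $\kappa(r)=\max\{\beta(2r,K),r/2\}$. Hence Assumption~\ref{ass:dwell} contains the condition of \cite{KM} at the same horizon. In (b) the decay may take $N(r)$ horizons, and $q(r)$ is the disturbance level tolerated at error level $r$.

\begin{thm}[RGAS of MHE]\label{thm:main}
Under Assumption~\ref{ass:dwell}, MHE with $\mu$ from \eqref{eq:mu} and $\rho:=\max\{\mu,\ A\beta_0\circ q^{-1}\}$ is RGAS.
\end{thm}

The proof rests on a decrease property over several windows. Fix $t_0\in\N$ and let $t_k:=t_0+kK$ and $e_k:=e(t_k)$. Let $d_k$ be the size of the true solution on $[t_k,t_{k+1}]$. Fix one valid alternative for each $r$, and put $M(r):=1$ for (a) and $M(r):=2N(r)$ for (b). Finally, let $\Omega(r):=\beta_0(E(r))+r$.

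\begin{prop}\label{prop:dec}
In the setting of Theorem~\ref{thm:main}, let $r>0$ and $n\in\N$ be such that $e_0\le r$ and $\rho(d_k)\le r$ for all $k<n$. Then at least one of the following holds:
\begin{enumerate}
\item[(i)] $e_m\le\kappa(r)$ for some $m$ with $1\le m\le\min\{n,M(r)\}$;
\item[(ii)] $n<M(r)$ and $e_n\le\Omega(r)$.
\end{enumerate}
\end{prop}

\noindent\textbf{Proof:}
Let $\sigma_k$ be the solution selected on $[t_k,t_{k+1}]$, with cost $J_k$, jump $j_k$ and size $F_k$. The true solution is feasible and $\mu\le\rho$, so
\begin{equation}\label{eq:opt}
\max\{j_k,\mu(F_k)\}\le J_k\le A\max\{e_k,\rho(d_k)\}.
\end{equation}
The definitions of $\mu$ and $\rho$ give, for all $s\ge0$,
\begin{equation}\label{eq:design}
\mu(s)\le A\beta_0(r)\ \Rightarrow\ \gamma(s)\le\kappa(r),\qquad \rho(s)\le A\beta_0(r)\ \Rightarrow\ s\le q(r).
\end{equation}
In particular, $\gamma(d_k)\le\kappa(r)$ and $d_k\le q(r)$ for $k<n$. If $n=0$, then (ii) holds. If $n\ge1$, then \eqref{eq:det}, \eqref{eq:opt} and \eqref{eq:design} yield
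\begin{equation}\label{eq:one}
e_1\le\max\{\beta((1+A)r,K),\ \kappa(r)\}.
\end{equation}
This proves (i) under alternative (a). From now on assume (b), and write $N=N(r)$.

\emph{Before the first jump.} Let $i$ be the first index below $n$ with $j_i>0$, and let $i:=n$ if there is none. For $k\le i$, the solutions $\sigma_0,\dots,\sigma_{k-1}$ join to one solution that starts at $\hat x(t_0)$ and matches the true one. We claim that
\begin{equation}\label{eq:before}
e_k\le\max\{\beta(r,kK),\kappa(r)\}\le\beta_0(r)\qquad(0\le k\le i).
\end{equation}
Indeed, if this holds for all $l<k$, then \eqref{eq:opt} and \eqref{eq:design} give $\gamma(F_l)\le\kappa(r)$ for these $l$, and \eqref{eq:det} gives the claim for $k$. If $i\ge N$, then \eqref{eq:dwell} shows $e_N\le\kappa(r)$, which is (i). If $i=n<N$, then (ii) holds. It remains to treat $i<\min\{n,N\}$. Put $m:=\min\{n,i+N\}$.

\emph{Later jumps are small.} Since $j_i>0$, we have $\max\{j_i,\rho(F_i)\}=J_i\le A\beta_0(r)$. Therefore $F_i\le q(r)$ and $e_i+j_i\le E(r)$. With $s_l:=\Pi^l(q(r))$, we claim that
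\begin{equation}\label{eq:after}
F_k\le s_{k-i}\quad(i\le k<m),\qquad j_k\le\mu(s_{k-i})\quad(i<k<m).
\end{equation}
Suppose that $F_k\le s_{k-i}$ and $k+1<m$. By extendability, $\sigma_k$ has a matching continuation on $[t_{k+1},t_{k+2}]$ of size at most $\pi(s_{k-i})$. This continuation starts at the prior $\hat x(t_{k+1})$, so it has no jump. Hence
\[
J_{k+1}\le A\mu(\pi(s_{k-i}))=\mu(s_{k+1-i}).
\]
The first inequality in \eqref{eq:opt} completes the induction.

\emph{Their total effect is small.} For $i\le k<m$, apply extendability repeatedly to continue $\sigma_k$ up to time $t_m$. The result matches the true solution and has size at most $\pi^{m-1-k}(s_{k-i})\le s_N$. Denote its state by $z_k$, and put $G:=\beta_0(\mu(s_N))\ge\gamma(s_N)$. For $i<k<m$, the states $z_{k-1}(t_k)$ and $z_k(t_k)$ are at distance $j_k\le\mu(s_N)$. Thus \eqref{eq:det} gives
\[
|z_{k-1}(t_m),z_k(t_m)|\le G,\qquad |x(t_m),z_i(t_m)|\le\beta(E(r),(m-i)K)+G.
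\]
Since $z_{m-1}(t_m)=\hat x(t_m)$, the triangle inequality shows
\[
e_m\le\beta(E(r),(m-i)K)+NG.
\]
If $m=i+N$, then (i) follows from \eqref{eq:dwell}. Otherwise $m=n<2N$ and $e_n\le\beta_0(E(r))+\kappa(r)$, which gives (ii). \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
The set of levels $\mathcal D:=\{\kappa^l(1):l\in\mathbb Z\}$ accumulates exactly at $0$ and $\infty$. For $\varepsilon\in\mathcal D$ and $a\ge0$, define
\[
S_\varepsilon(a):=\sum_{r\in\mathcal D,\ \varepsilon\le\kappa(r)<a}M(r).
\]
This sum is finite and nondecreasing in $a$, and it vanishes for $a\le\varepsilon$. We first show that
\begin{equation}\label{eq:claim}
S_\varepsilon(e_0)\le n\ \text{ and }\ S_\varepsilon(\rho(d_k))\le n-k\ \text{ for all }k<n\quad\Longrightarrow\quad e_n\le\Omega(\varepsilon).
\end{equation}
Let $k\le n$ be the largest index with $S_\varepsilon(e_k)\le n-k$. Let $r$ be the least level that is at least as large as each of $\varepsilon,e_k,\rho(d_k),\dots,\rho(d_{n-1})$. Rounding up to a level does not change $S_\varepsilon$, so $S_\varepsilon(r)\le n-k$. Apply Proposition~\ref{prop:dec} from time $t_k$, with $n-k$ windows.

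Suppose that (i) holds. If $r>\varepsilon$, then $S_\varepsilon(e_{k+m})\le S_\varepsilon(r)-M(r)\le n-k-m$. If $r=\varepsilon$, then $S_\varepsilon(e_{k+m})=0$. Both contradict the choice of $k$. Hence (ii) holds. Then $S_\varepsilon(r)\le n-k<M(r)$, which forces $r=\varepsilon$. This proves \eqref{eq:claim}.

Now let $\Theta(a,\tau):=\inf\{\varepsilon\in\mathcal D:S_\varepsilon(a)\le\tau\}$. The infimum is attained for $a>0$. The function $\Theta$ is nondecreasing in $a$, decreases to zero as $\tau\to\infty$, and is at most $\kappa^{-1}(a)$. By \eqref{eq:claim},
\[
e_n\le\Omega\Big(\max\Big\{\Theta(e_0,n),\ \max_{k<n}\Theta(\rho(d_k),n-k)\Big\}\Big).
\]
Given $t$, take $t_0:=t\bmod K$ and $n:=\lfloor t/K\rfloor$. The argument for \eqref{eq:one}, applied on $[0,t_0]$, gives $e_0\le\Omega(a)$, where $a$ is the largest of $e(0)$ and the values $\rho(d(t'))$ with $t'<t_0$. A time $t-\tau$ in window $k$ satisfies $n-k\ge\lfloor\tau/K\rfloor$, and a time $t-\tau<t_0$ satisfies $n\ge\lfloor\tau/K\rfloor$. Therefore \eqref{eq:rgas} holds with
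\begin{equation}\label{eq:gains}
b(r,t):=\Omega\big(\Theta(\Omega(r),\lfloor t/K\rfloor)\big),\qquad c(s,\tau):=b(\rho(s),\tau).
\end{equation}
To obtain $\KL$-functions, replace $\Theta(a,\tau)$ by its majorant $\int_1^2\Theta(\theta a,\tau)\,d\theta+2^{-\tau}a$, which is of class $\KL$. \qed

\medskip
We use the following elementary fact twice. A function on $(0,\infty)$ that is bounded away from zero on compact sets and tends to infinity at infinity has a minorant in $\Ki$. The first consequence is that small errors impose no condition.

\begin{cor}\label{cor:origin}
Let the system be detectable and $K$-extendable. Suppose that $\X$ is bounded, or that there is $R>0$ with $\beta((1+A)r,K)<r$ for all $r>R$. Then MHE with horizon $K$ is RGAS for suitable $\mu$ and $\rho$.
\end{cor}

\noindent\textbf{Proof:}
If $\X$ is bounded, choose a bounded $\omega\in\mathcal K$ with $\omega(r)\le r$ and equality on $[0,\operatorname{diam}\X]$. Replacing $\beta(r,t)$ by $\beta(\omega(r),t)$ for $t\ge1$ reduces this case to the second one.

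Let $\kappa(r):=\max\{\beta((1+A)r,K),r/2\}$ for $r\ge2R$, and let $\kappa$ be linear on $[0,2R]$. Then $\kappa(r)\ge r/2$ everywhere, and (a) holds for $r\ge2R$. For $r<2R$, let $N(r)$ be the least $N\ge1$ with $\beta(E(r),NK)\le r/4$. It is bounded on every interval $[r_1,2R)$ with $r_1>0$. Hence there is $q\in\Ki$ with
\[
q(r)\le\Pi^{-N(r)}\Big((\beta_0\circ\mu)^{-1}\big(r/(4N(r))\big)\Big)\qquad(0<r<2R),
\]
and \eqref{eq:dwell} holds for these $r$. \qed

\medskip
With linear gains, contraction can be dropped for large errors as well.

\begin{ass}[Linear Gains]\label{ass:lin}
The system is detectable with $\beta_0(r)=c_\beta r$ and $\gamma(s)=c_\gamma s$. There are $K_0\ge1$, $C\ge1$ and $\lambda>1$ such that, for every $K\ge K_0$, it is $K$-extendable with $\pi(s)=C\lambda^Ks$.
\end{ass}

For a fixed $\vartheta\in(0,1)$, define the \emph{decay time}
\[
T(r):=\min\{t\in\N:\ \beta((1+A)c_\beta r,t)\le\vartheta r\}.
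\]

\begin{thm}[Horizon and Rates]\label{thm:linear}
Under Assumption~\ref{ass:lin}, each of the following holds for suitable $\mu$ and $\rho$.
\begin{enumerate}
\item[(a)] If $\limsup_{r\to\infty}T(r)/\log_\lambda r<1$, then MHE is RGAS for all sufficiently large $K$. If this upper limit is zero, then MHE is RGAS for every $K\ge K_0$.
\item[(b)] If $\beta(r,t)=c_\beta r\eta^t$ with any $\eta\in(0,1)$, then MHE is RGES for every $K\ge K_0$.
\item[(c)] Let $\beta(r,t)\le c_0t^{-p}$ for all $r\ge0$ and $t\ge1$, where $p>0$, and let $K\ge K_0$. Then MHE is RGAS, and there is $C'$ such that, whenever $e(0)\le1$ and all disturbances are bounded by $d\in(0,1/2]$,
\[
e(t)\le C'\big(t^{-p}+(\ln(1/d))^{-p}\big)\qquad(t\ge1).
\]
\end{enumerate}
\end{thm}

\noindent\textbf{Proof:}
Let $\kappa(r):=\vartheta_1r$ with $\vartheta_1:=(1+\vartheta)/2$. Then $\mu$ and $\Omega$ are linear, and $\Pi(s)=Ls$ with $L:=AC\lambda^K$. Take $N(r):=\lceil T(r)/K\rceil$, which is bounded on compact subsets of $(0,\infty)$. There is a constant $c_1>0$ such that \eqref{eq:dwell} holds whenever
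\begin{equation}\label{eq:qbar}
q(r)\le\bar q(r):=\frac{c_1r}{N(r)\,L^{N(r)}}.
\end{equation}

(a) We have $L^{N(r)}\le L\,\big((AC)^{1/K}\lambda\big)^{T(r)}$. In both cases this is at most $r^{1-\epsilon}$ for some $\epsilon>0$ and all large $r$, while $N(r)=O(\log r)$. Thus $\bar q(r)\to\infty$, and $\bar q$ has a minorant in $\Ki$.

(b) Here $N$ is constant, so $q:=\bar q$ and $\rho$ are linear. With $M=2N$, counting levels gives $\Theta(a,\tau)\le a\,\vartheta_1^{\tau/M-2}$. Insert this into \eqref{eq:gains}.

(c) Here $T(r)\le1+(c_0/(\vartheta r))^{1/p}$. So \eqref{eq:qbar} holds for $q(r):=c_2r\exp(-c_3r^{-1/p})$ with suitable $c_2,c_3>0$, and $\rho(d)=O((\ln(1/d))^{-p})$ for $d\le1/2$. For bounded $a$ and $\varepsilon\le1$, summing over the geometric levels gives $S_\varepsilon(a)=O(\varepsilon^{-1/p})$. Hence $\Theta(a,\tau)=O((1+\tau)^{-p})$ for bounded $a$. Moreover, $\Theta(a,\tau)\le a/\vartheta_1$ for all $a$. Insert the first bound into $b$ and the second into $c$ in \eqref{eq:gains}. \qed

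\begin{rem}
The horizon in part (b) does not depend on $c_\beta$ or $\eta$, in contrast to \cite{KM,SMKZM}. Those results, however, do not need extendability, and \cite{SMKZM} uses a quadratic cost. Here the slow decay is paid for in the noise gain. By \eqref{eq:qbar}, accuracy of order $r$ is guaranteed for disturbances up to roughly $r\lambda^{-T(r)}$. Section~\ref{sec:limits} shows that an exponential loss of this kind is unavoidable.
\end{rem}

\section{Extendable Systems}\label{sec:classes}

In this section, $\X\subset\R^{n_x}$ and $\W$ are closed subsets of Euclidean spaces, and
\[
y=h_0(x,u)+v,\qquad \V=\Y=\R^{n_y}.
\]
We write $f_0:=f(\cdot,\cdot,0)$. The \emph{free continuation} of $\sigma'$ in Definition~\ref{def:ext} uses zero process disturbance and the measurement noise $y-h_0(\chi,u)$, where $\chi$ is its state. It always matches $\sigma$, so only its size has to be estimated.

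\begin{prop}\label{prop:lip}
Let $f$ and $h_0$ be globally Lipschitz in $(x,w)$ and in $x$, respectively, uniformly in $u$. Suppose that all undisturbed solutions satisfy
\[
y(t)=\Psi\big(y(t-1),\dots,y(t-K_0),u(t),\dots,u(t-K_0)\big)\qquad(t\ge K_0).
\]
Let $\Psi$ have Lipschitz constant $\lambda>1$ with respect to the maximum over its output arguments, uniformly in the inputs. Then there is $C$ such that the system is $K$-extendable with $\pi(s)=C\lambda^Ks$ for all $K\ge K_0$.
\end{prop}

\noindent\textbf{Proof:}
Take the free continuation and let $\delta(t):=|h_0(x(t),u(t))-h_0(\chi(t),u(t))|$. For $t<K$ we have $\delta(t)\le2s$. For $K\le t<2K$, compare $x$ and $\chi$ with the undisturbed solutions issued from their values at time $t-K_0$. This gives
\[
\delta(t)\le\lambda\max_{1\le i\le K_0}\delta(t-i)+c_4s
\]
with $c_4$ independent of $K$. By induction, $\delta(t)\le\lambda^{t-K+1}(2+c_4/(\lambda-1))s$. The required measurement noise is at most $s+\delta(t)$. \qed

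\medskip
The input-output equation exists for linear systems and for Lipschitz systems whose state is a Lipschitz function of a window of data. It persists when such a system drives further unmeasured dynamics.

For analytic systems on compact sets, no such equation has to be found. We call the undisturbed system detectable if \eqref{eq:det} holds for $s=0$.

\begin{thm}[Analytic Systems]\label{thm:analytic}
Let $\X$ and $\U\subset\R^{n_u}$ be compact and semianalytic. Let $f$ be continuous, and let $f_0$ and $h_0$ be real-analytic near $\X\times\U$. Consider one of the following cases.
\begin{enumerate}
\item[(a)] $\mathcal U$ consists of the orbits of a map $\U\to\U$ that is analytic near $\U$. This includes systems without inputs.
\item[(b)] $\U$ is a box with nonempty interior. The set $\mathcal U$ consists of all sequences in $\U$ with $u(t)\in o_{t\bmod\ell}+\Delta\mathbb Z^{n_u}$, and their shifts. Here $\ell$ is an integer determined by the system, $\Delta>0$ is arbitrary, and the offsets $(o_0,\dots,o_{\ell-1})$ avoid a null set.
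\item[(c)] $\U=[u_-,u_+]$ with $0<u_-<u_+$, and $h_0$ does not depend on $u$. The map $f_0(\cdot,u)$ is the time-$u$ flow of an analytic vector field that leaves $\X$ forward invariant. The set $\mathcal U$ consists of the shifts of a $(2n_x+1)$-periodic sequence of sampling intervals that avoids a null set.
\end{enumerate}
Then there is $K_0$, equal to $2\ell$ in case (b) and to $2n_x+2$ in case (c), such that the following are equivalent:
\begin{enumerate}
\item[(i)] Some RGAS estimator exists.
\item[(ii)] The undisturbed system is detectable.
\item[(iii)] For every $K\ge K_0$ and $A\ge1$, MHE is RGAS for suitable $\mu$ and $\rho$.
\end{enumerate}
\end{thm}

\noindent\textbf{Proof:}
Clearly (iii) implies (i). For (i)$\Rightarrow$(ii), take two matching undisturbed solutions and set $\hat x(0)=\chi(0)$. Then \eqref{eq:rgas} gives first $\hat x=\chi$ and then $|x(t),\chi(t)|\le b(|x(0),\chi(0)|,t)$. We prove (ii)$\Rightarrow$(iii) in three steps. In all cases $\mathcal U$ is compact in the product topology.

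\emph{Step 1: Undisturbed outputs that agree for $K_0$ steps agree forever.}
By Frisch's theorem \cite[Th\'eor\`eme~I.9]{Frisch}, the ring of germs of real-analytic functions along a compact semianalytic set is Noetherian. So any family of such germs has a finite subfamily with the same common zeros on that set. In case (a), apply this on $\X^2\times\U$ to the output differences at the times $0,1,2,\dots$.

In case (b), call a pair $P\in\X^2$ \emph{equivalent} if its outputs agree under every finite input word. Successors of equivalent pairs are equivalent. By Frisch's theorem on $\X^2$, there is $\ell_1$ such that agreement under all words of length $\ell_1$ implies equivalence. Let $g(P,a)$ be the sum of the squared output differences under $a\in\U^{\ell_1}$, and put $\ell:=(2n_x+1)\ell_1$. Call a word $(a_1,\dots,a_{2n_x+1})\in\U^\ell$ \emph{bad} if it leads some pair $P_0$, with equal outputs, to a pair that is not equivalent.

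We show that the bad words form a null set. Let $P_i$ be the pair after $a_1,\dots,a_i$. For a bad word none of these pairs is equivalent, so $g(P_{i-1},\cdot)$ vanishes at $a_i$ but not on the whole box. Its Taylor series at $a_i$ is therefore nonzero. Hence there is a partial derivative $D_i$ with respect to $a$, possibly of order zero, such that
\[
(D_ig)(P_{i-1},a_i)=0,\qquad \nabla_a(D_ig)(P_{i-1},a_i)\ne0.
\]
Regard the $2n_x+1$ expressions $(D_ig)(P_{i-1},a_i)$ as functions of $(P_0,a_1,\dots,a_{2n_x+1})$ on a neighborhood of $\X^2\times\U^\ell$. The $i$th one does not depend on $a_{i+1},a_{i+2},\dots$, so their gradients are independent at the point considered. That point thus lies on the manifold of regular common zeros, which has dimension $2n_x+n_u\ell-(2n_x+1)=n_u\ell-1$. There are countably many choices of the $D_i$, and each manifold projects to a null set in $\R^{n_u\ell}$.

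It follows that, for almost all offsets, no word on the shifted lattice is bad. Any $2\ell$ consecutive inputs contain such a word, which settles case (b).

In case (c), use the same argument for the output $h_0(f_0(x,u))$, which is the next sample. Outputs along the flow are analytic in time, so agreement on $[u_-,u_+]$ implies agreement at all times. Thus $\ell_1=1$. For almost every word of length $2n_x+1$, no cyclic shift is bad. Agreement of $y(0),\dots,y(2n_x+1)$ then implies agreement forever.

\emph{Step 2: Extendability for $K\ge K_0$.}
Let $p_1(s)$ be the supremum of the sizes of the free continuations, over all pairs of size at most $s$. It is finite and nondecreasing. If it did not tend to zero with $s$, compactness would produce two undisturbed solutions whose outputs agree before time $K$ and differ later. This contradicts Step~1. So $p_1$ has a majorant $\pi\in\Ki$ with $\pi(s)\ge s$.

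\emph{Step 3: Detectability.}
Let $\beta$ be given by (ii). Let $p_2(s)\in[0,\operatorname{diam}\X]$ be the supremum of the positive part of
\[
|x(t),\chi(t)|-\beta(|x(0),\chi(0)|,t)
\]
over all $t$ and all matching solutions of size at most $s$. Given $\epsilon>0$, choose $t_*$ with $\beta(\operatorname{diam}\X,t_*)\le\epsilon$. By compactness, the displayed difference is at most $\epsilon$ for all $t\le t_*$ if $s$ is small. For $t>t_*$, applying this to the last $t_*$ steps gives $|x(t),\chi(t)|\le2\epsilon$. Hence $p_2(s)\to0$ as $s\to0$, and \eqref{eq:det} holds with $2\beta$ and a $\Ki$-majorant of $2p_2$. Corollary~\ref{cor:origin} now gives (iii). \qed

\section{Limits of Fixed Horizons}\label{sec:limits}

A \emph{window estimator} with horizon $K$ has the form
\[
\hat x(t)=\Phi\big(\hat x(t-K),u_{[t-K,t-1]},y_{[t-K,t-1]}\big)\qquad(t\ge K),
\]
where $\Phi$ is an arbitrary map into $\X$. This covers MHE with the filtering prior, any cost and any fixed selection rule. If such an estimator is RGAS, then \eqref{eq:rgas} at $t=K$ shows that it is \emph{exact}: if the undisturbed solution from the prior generates the data, then $\Phi$ returns its final state. Both examples use exactness to erase what the estimator knows about a sign. The first shows that the order in Theorem~\ref{thm:linear}(c) is optimal.

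\begin{thm}[Logarithmic Gain]\label{thm:gain}
For each $p>0$ there is a Lipschitz system on a compact subset of $\R^3$ that satisfies Assumption~\ref{ass:lin} with $K_0=1$ and $\beta(r,t)\le2t^{-p}$, and has the following properties for every $d\in(0,1]$.
\begin{enumerate}
\item[(a)] An estimator that uses all data achieves $e(t)\le\max\{2t^{-p},8d\}$ for all disturbances bounded by $d$.
\item[(b)] For every RGAS window estimator with horizon $K$, there is a solution with disturbances bounded by $d$ and
\[
\limsup_{t\to\infty}e(t)\ge c_p\big(2K+2+\log_2(1/d)\big)^{-p},
\]
where $c_p>0$ depends only on $p$.
\end{enumerate}
\end{thm}

\noindent\textbf{Proof:}
Let $\psi(\xi):=\xi(1+|\xi|^{1/p})^{-p}$. This function is odd, increasing, $1$-Lipschitz and concave on $[0,\infty)$, and $\psi^t(\xi)=(\xi^{-1/p}+t)^{-p}$ for $\xi>0$. We use maximum norms, $\W=[0,1]$, $\V=\R^2$ and
\[
\X:=\{x\in\R^3:\ |x_1|\le1,\ 0\le x_2\le2|x_1|,\ 0\le x_3\le1\}.
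\]
The input is either \emph{run}, or \emph{reset} with a point $z\in\X$ and a sign:
\begin{align*}
\text{run:}\quad&x^+=\big(\psi(x_1),\ 2x_3|\psi(x_1)|,\ \min\{2x_3+w,1\}\big),&y&=(x_3,\ x_3|x_1|)+v,\\
\text{reset:}\quad&x^+=\big(\pm\psi(|x-z|),\ 0,\ 0\big),&y&=v.
\end{align*}

\emph{Assumptions.} Put $m(a,a'):=a\,\psi(a'/a)=(a^{-1/p}+a'^{-1/p})^{-p}$, extended by zero when $aa'=0$. It is symmetric, hence $1$-Lipschitz in each argument, and $x_3|\psi(x_1)|=m(x_3,x_3|x_1|)$. Consider two matching solutions of size at most $s$ at distance $r$. Their noise-free outputs differ by at most $2s$. After one step, their three coordinates therefore differ by at most $2\psi(r/2)$, $8s$ and $5s$. So \eqref{eq:det} holds with $\beta(r,t)=2\psi^t(r/2)$ and $\gamma(s)=8s$. Selecting a matching solution of least size on $[0,t]$ proves (a).

After a reset, the next noise-free output is zero. After a run, it is either zero or within $s$ of
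\[
\big(\min\{2x_3,1\},\ \min\{2,1/x_3\}\,m(x_3,x_3|x_1|)\big),
\]
which is a Lipschitz function of the current noise-free output. So the free continuation gives $1$-extendability with $\pi(s)=\lambda s$ for some $\lambda>1$. Iterating it gives $K$-extendability with $\pi(s)=\lambda^Ks$.

\emph{Lower bound.} Let $v=0$, and let $n$ be the least multiple of $K$ with $n\ge2+\log_2(1/d)$. Start at a multiple of $K$ at which the error is $r>0$. Apply a reset with $z=\hat x$, followed by $K-1$ runs with $w=0$. All outputs vanish, as they do for the undisturbed solution from $\hat x$. By exactness the new estimate is $0$, whichever sign was used.

Next apply $n$ runs with $w=d$. The coordinate $x_3$ equals $1$ after $n-1$ of them, so the final state is $(\pm\xi,2\xi,1)$ with $\xi=\psi^{K+n}(r)$. The data of these runs do not depend on the sign, and hence neither does the final estimate $\hat z\in\X$. Choose the sign opposite to that of $\hat z_1$. Since $\hat z_2\le2|\hat z_1|$, the new error satisfies
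\[
r'\ge\max\{\xi+|\hat z_1|,\ 2\xi-2|\hat z_1|\}\ge\tfrac43\xi.
\]
With $\theta:=(3/4)^{1/p}<1$, this reads $r'^{-1/p}\le\theta(r^{-1/p}+K+n)$. Repeating the cycle gives $\limsup r^{-1/p}\le\theta(K+n)/(1-\theta)$ along the ends of the cycles. As $n\le K+2+\log_2(1/d)$, this proves (b). \qed

\medskip
The second example shows that the constant $1$ in Theorem~\ref{thm:linear}(a) cannot be increased. It uses the full generality of \eqref{eq:sys}: the metric is not Euclidean, and the output depends on $w$.

\begin{thm}[Threshold at Infinity]\label{thm:threshold}
For every $\lambda>1$ and $\epsilon>0$ there is a system that satisfies Assumption~\ref{ass:lin} with this $\lambda$, for which
\[
\limsup_{r\to\infty}T(r)/\log_\lambda r\le1+\epsilon
\]
with $A=1$ and some $\vartheta\in(0,1)$, and for which no window estimator of any horizon is RGAS.
\end{thm}

\noindent\textbf{Proof:}
Choose $\eta>0$, $\vartheta\in(0,1)$ and $\Lambda>1$ such that, with $\theta:=2\Lambda/(\Lambda+1)\in(1,2)$,
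\begin{equation}\label{eq:eta}
\frac{\ln(2/\vartheta)\,\ln\lambda}{1+\epsilon}\le\eta<\ln\theta\,\ln\lambda.
\end{equation}
This is possible for $\vartheta$ close to $1$ and $\Lambda$ large. Let $\psi(a):=a\exp(-\eta/\ln(3+a))$ for $a\ge0$. Then $0\le\psi'\le1$. The ratio $\psi(a)/a$ is increasing, so $\psi(a)+\psi(a')\le\psi(a+a')$.

For $x=(\xi,g)\in\X:=\R\times[0,1]$, put $\zeta(x):=\Lambda|\xi|$ if $g=1$ and $\zeta(x):=0$ otherwise. We use the metric
\[
|x,x'|:=\max\big\{(|\xi|+|\xi'|)\mathbf 1_{\xi\ne\xi'},\ |\zeta(x)-\zeta(x')|,\ |g-g'|\big\}.
\]
We have $\Lambda\ge\theta$ and $\max\{a+a',\Lambda|a-a'|\}\ge\theta a$ for $a,a'\ge0$. Hence
\begin{equation}\label{eq:iso}
|(\xi,1),x'|\ge\theta|\xi|\qquad\text{for all }x'\ne(\xi,1).
\end{equation}
Let $\W=[0,\infty)$ and $\V=\R$. The input is either \emph{run} with a parameter $R>0$, or \emph{reset} with a number $\xi_*$ and a sign:
\begin{align*}
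\text{run:}\quad&x^+=\big(\operatorname{sgn}(\xi)\min\{\psi(|\xi|),R\},\ \min\{\lambda g+w/R,1\}\big),&y&=(w,\ g,\ g|\xi|+v),\\
\text{reset:}\quad&x^+=\begin{cases}(\pm\psi(\theta|\xi_*|),0)&\text{if }x=(\xi_*,1),\\(0,0)&\text{otherwise,}\end{cases}&y&=(w,\ 0,\ v).
\end{align*}

\emph{Assumptions.} Consider two matching solutions of size at most $s$ at distance $r$. After a reset their distance is at most $\psi(r)$ by \eqref{eq:iso}, and $g=0$ for both. In a run they have the same $w$ and $g$, hence the same $g^+$. The quantity $\delta:=g\,\big||\xi|-|\xi'|\big|$ then satisfies $\delta\le2s$ and
\begin{equation}\label{eq:delta}
\delta^+\le\lambda\delta+s,
\end{equation}
because $\big||\xi^+|-|\xi'^+|\big|\le\min\{\big||\xi|-|\xi'|\big|,R\}$. The new distance is at most $\max\{\psi(r),\Lambda\delta^+\}$. So \eqref{eq:det} holds with $\beta(r,t)=\psi^t(r)$ and $\gamma(s)=\Lambda(2\lambda+1)s$.

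To continue a matching solution, use the true $w$. The values of $g$ remain equal, \eqref{eq:delta} remains valid, and measurement noise of size at most $s+\delta$ reproduces the output. This gives $\pi(s)=C\lambda^Ks$ for all $K\ge1$. Finally,
\[
T(r)\le1+\ln(2/\vartheta)\ln(3+2r)/\eta,
\]
and \eqref{eq:eta} gives the stated upper limit.

\emph{Divergence.} Suppose that a window estimator with horizon $K$ is RGAS. Let $v=0$. Assume that, at a multiple of $K$, the true state is $(\xi_*,1)$ with $a:=|\xi_*|$ large, and that the estimate differs from it. Apply a reset with this $\xi_*$, followed by $K-1$ runs with $R=2a$ and $w=0$. By exactness the estimate becomes $(0,0)$ for either sign.

Next apply $n$ runs with $R=2a$ and $w=1$, where $n$ is the least multiple of $K$ with $\lambda^{n-1}\ge2a$. The final state is $(\pm a',1)$ with $a'=\psi^{K+n}(\theta a)$. The data of these runs do not depend on the sign. So, for one of the signs, the estimate again differs from the true state. By \eqref{eq:iso}, the error is then at least $\theta a'$.

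As long as its argument is at least $a$, the map $\psi$ multiplies it by at least $\exp(-\eta/\ln a)$. Moreover, $(K+n)/\ln a\to1/\ln\lambda$ as $a\to\infty$. By \eqref{eq:eta}, there is $\theta'>1$ with
\[
\theta\exp\big(-\eta(K+n)/\ln a\big)\ge\theta'
\]
for all large $a$. By induction all iterates stay above $a$, and $a'\ge\theta'a$. Start from $x(0)=(a,1)$ and $\hat x(0)=(0,0)$ and repeat the cycle. The error is unbounded although the disturbances are bounded by $1$, which contradicts \eqref{eq:rgas}. \qed

\section{Conclusions}\label{sec:concl}

For extendable systems, MHE does not have to contract the error within one horizon. With the cost \eqref{eq:cost}, a fixed horizon and the filtering prior give RGAS under Assumption~\ref{ass:dwell}, which contains the contraction condition of \cite{KM} and restricts only large errors. With linear gains, the horizon can be the order of the input-output equation whenever the decay time is $o(\log r)$ at infinity. Theorems~\ref{thm:gain} and~\ref{thm:threshold} show that the resulting noise gain under polynomial decay and the admissible growth of the decay time are optimal among window estimators.

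The results do not cover all detectable systems, and Theorem~\ref{thm:threshold} shows that no window estimator can. As in \cite{KM}, the design uses the detectability bounds and relies on global optimization up to a constant factor. It remains open whether the threshold at infinity is also sharp for Lipschitz systems on $\R^{n_x}$ with additive disturbances, and whether analytic systems admit better than logarithmic noise gains.

\end{document}
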